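\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cas}{\mathcal{C}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Travelling Waves and Symmetry Restoration\\ in Adaptive Attractor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptation is thought to give an attractor network the mobility needed for memory search. Its activity should start to travel once the adaptation strength $m$ exceeds the ratio $\tau/\tau_v$ of the neuronal and adaptation time constants, and should then visit all stored states. We prove versions of both statements for the full field equations.

For the one-dimensional network with Gaussian connections and divisive normalization, no travelling wave exists if $m\le\tau/\tau_v$. On a ring, under explicit bounds on the connection range and the inhibition, one exists for every $m>\tau/\tau_v$, with no separation of time scales. On the line we construct solitary waves when, in addition, $m\tau/\tau_v$ is small, and we correct the usual formula for their speed.

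For gradient networks with bounded rates and smooth positive semidefinite connections on a compact feature space, we prove a theorem of Mermin--Wagner type. Slow adaptation with weak noise restores every compact connected group of symmetries: the activity averaged over a time $\tau_v$ is nearly invariant. The adaptation need not be weak, nothing is assumed about the activity patterns, the noise may be smaller than every power of $\tau/\tau_v$, and heterogeneity that is small compared with $m$ is allowed.
\end{abstract}

\section{Introduction}

An attractor network keeps information in stable patterns of activity \cite{hopfield}. In a continuous attractor neural network (CANN), the patterns are copies of one another under a continuous symmetry, and they encode a variable such as direction or position \cite{fww}. A network resting in one pattern cannot examine the others. Adaptation, a slow negative feedback on each neuron, is a standard way to make it move \cite{hs,mi}.

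Li, Chu and Wu \cite{lcw} gave a unified account of the CANN with adaptation (A-CANN) by assuming a Gaussian bump and projecting the dynamics onto two modes. They found a static bump for $m<\tau/\tau_v$ and a travelling wave for $m>\tau/\tau_v$. They also suggested that this motion allows a network to visit all of its stationary states, and so to search its memory. Two questions remain. Is $m=\tau/\tau_v$ the exact boundary for the existence of waves in the unreduced equations? And does adaptation really distribute activity over everything that is stored? The second does not follow from the first. A bump that rotates rigidly on a sphere, for example, never leaves one circle.

The linear instability of a bump at $m=\tau/\tau_v$ is well known \cite{hs,mi,fa}. It does not exclude fast waves below the threshold, and it does not produce waves far above it. The constructions of waves that we know use a cosine kernel \cite{hs}, small amplitudes \cite{ce}, a step firing function \cite{pjw}, or slow adaptation \cite{fs,pe}. Uniform exploration is known for a single noisy particle repelled by its entire past \cite{bg,hr}. Those results do not apply to a network, whose memory of the past fades and whose pattern can deform, split or jump. Additional degrees of freedom are known to cause bias in the related method of metadynamics \cite{jlz}.

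We prove three theorems.
\begin{itemize}
\item Theorem~\ref{t:energy} concerns noiseless gradient networks, defined in Sec.~2. Every trajectory approaches the stationary states if $m\le\tau/\tau_v$. For larger $m$, all periodic solutions obey one frequency bound, which does not depend on the connections.
\item Theorem~\ref{t:wave} concerns the A-CANN of \cite{lcw}. On a ring with sufficiently short connections and weak inhibition, travelling waves exist if and only if $m>\tau/\tau_v$, whatever the time constants. The same holds for solitary waves on the line when $m\tau/\tau_v$ is small and the inhibition is subcritical.
\item Theorem~\ref{t:sym} concerns weakly noisy gradient networks with a compact connected symmetry group. Slow adaptation of any fixed strength makes their running average nearly symmetric. This covers rings, tori, spheres and rotation groups, and it requires no reduction to a bump position.
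\end{itemize}

Several ideas are borrowed. The energy in Theorem~\ref{t:energy} is an analogue of Lyapunov functionals for the FitzHugh--Nagumo system \cite{cs,fr}. The waves on the ring come from global Hopf bifurcation theory \cite{ay,gm,kw}. In Theorem~\ref{t:sym} we vary the energy twice along the symmetry group, in the spirit of Mermin and Wagner \cite{mw}. The quadratic functional that we then estimate corresponds to the exponent of the Gaussian invariant measure in \cite{ttv,bg}, and our escape estimate adapts a coupling argument from \cite{jin}.

Sec.~2 defines the networks. Sec.~3 treats their spontaneous dynamics and contains Theorems~\ref{t:energy} and~\ref{t:wave}. Sec.~4 adds noise and proves Theorem~\ref{t:sym}. Sec.~5 discusses the results and their limits. Two appendices complete the proofs.

\section{Adaptive Attractor Neural Networks}

We measure time in units of $\tau$, take $m>0$, and write
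\[
\eps=\tau/\tau_v,\qquad \eta=\eps m,\qquad \Omega^2=\eps(m-\eps).
\]
Thus $\Omega^2>0$ exactly when $m>\tau/\tau_v$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The A-CANN model}

Without external input, the model of \cite{lcw} is
\begin{equation}\label{acann}
\partial_tU=-U+\frac{\rho J_0\,G*f(U)}{1+k\rho\int f(U)\,dx}-V,\qquad
\partial_tV=\eps(mU-V).
\end{equation}
Here $U$ is the synaptic input and $V$ the adaptation current. The positive constants $\rho$, $J_0$ and $k$ are the neuron density, the connection strength and the inhibition strength. The kernel $G$ is the Gaussian density of variance $a^2$, with Fourier multiplier $\hat G(\xi)=e^{-a^2\xi^2/2}$. We allow both $f(u)=u^2$, as in \cite{lcw}, and $f(u)=\max(u,0)^2$. The feature space is the line or the ring $\R/2\pi\mathbb Z$. On the ring, $G$ is periodized and $\xi$ is an integer.

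\subsection{Gradient networks}

Let $M$ be a compact manifold without boundary, with a smooth positive probability measure $dx$. Let $J(x,x')$ be a smooth, symmetric, positive semidefinite kernel, and write $J$ also for its integral operator. Hebbian connections, being sums of outer products of patterns, are positive semidefinite.

The firing rate is a $C^2$ map $r:L^\infty(M)\to L^2(M)$ such that $r$, $Dr$ and $D^2r$ are bounded. We assume that it is a gradient: $D\Psi(u)\phi=\int r(u)\phi\,dx$ for some functional $\Psi$. One example is a pointwise sigmoid such as $\tanh$. Another is the divisive normalization $r(u)=F'(u)/(1+k\int F(u))$ with $F(u)=\log(1+e^u)$. The particular normalization in Eq.~(\ref{acann}) is not a gradient.

A \emph{gradient network} is the system
\begin{equation}\label{net}
dU=[-U+Jr(U+h)-V]\,dt+\sigma J\,dW,\qquad dV=\eps(mU-V)\,dt.
\end{equation}
Here $W$ is a cylindrical Wiener process on $L^2(M)$, so $\sigma$ is the strength of white noise in the firing rates. The function $h\in L^\infty(M)$ describes heterogeneous thresholds. A static external input $I$ is equivalent to $h=I/(1+m)$, after shifting $U$ by $h$ and $V$ by $mh$.

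We work in the Hilbert space $H=J^{1/2}L^2(M)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. It satisfies
\[
\ip{J\phi}{u}=\int\phi u\,dx,\qquad \|u\|_\infty\le C\|u\|,
\]
and $J:L^2\to H$ is Hilbert--Schmidt. The energy
\[
E(U)=\tfrac12\|U\|^2-\Psi(U+h)
\]
has gradient $\nabla E(U)=U-Jr(U+h)$ in $H$. This gradient is Lipschitz, so Eq.~(\ref{net}) has a unique global solution in $H\times H$.

\subsection{Continuous symmetry}

Let $\Gamma$ be a compact connected Lie group acting smoothly on $M$. The network is \emph{$\Gamma$-symmetric} if the action preserves $dx$, $J$ and $\Psi$. It need not preserve $h$. We write $u^\perp$ for $u$ minus its average over $\Gamma$. When the action is transitive, $u^\perp$ is $u$ minus its spatial mean.

The group acts orthogonally on $H$. Choose generators $X_1,\dots,X_n$ that are orthonormal for an invariant inner product on its Lie algebra, and let $\Cas=-\sum_jX_j^2$ be the Casimir operator. On a torus, $\Cas$ is minus the Laplacian. Let $D\subset H$ be its domain, with norm $|u|=\|u\|+\|\Cas u\|$. For $u\in D$,
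\begin{equation}\label{gap}
\|X_ju\|\le|u|,\qquad \|X_j^2u\|\le|u|,\qquad \ip{u}{\Cas u}\ge c\|u^\perp\|^2 .
\end{equation}
The first two bounds hold because $-X_j^2$ commutes with $\Cas$ and lies between $0$ and $\Cas$. The third follows from the Peter--Weyl theorem, since the Casimir eigenvalues of the nontrivial irreducible representations are bounded away from zero. Finally, $J:L^2\to D$ is Hilbert--Schmidt, because $J$ commutes with $\Cas$ and $\Cas J\Cas$ has a smooth kernel.

\section{Spontaneous Dynamics}

\subsection{Static and oscillatory states of gradient networks}

\begin{theorem}\label{t:energy}
Consider a gradient network with $\sigma=0$ and any initial state in $H\times H$.
\begin{enumerate}
\item[(a)] If $m\le\eps$, the solution approaches the set of stationary states.
\item[(b)] If $m>\eps$, then $\int_0^T(\|\ddot V\|^2-\Omega^2\|\dot V\|^2)\,dt$ is bounded in $T$. Every nonconstant periodic solution has period at least $2\pi/\Omega$.
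\item[(c)] If $m>\eps$, $h=0$ and the network is $\Gamma$-symmetric, every stationary state with $U^\perp\ne0$ is linearly unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
The linear part of Eq.~(\ref{net}) is a stable $2\times2$ matrix, and $Jr$ takes values in a compact subset of $H$. Hence the orbit is precompact, and the first three time derivatives of $V$ are bounded. Put
\[
\Lambda=\eta^2\Big[E(U)+\ip VU-\frac{\|V\|^2}{2m}\Big]+\eps\|\dot V\|^2 .
\]
The bracket has derivative $-\|\dot U\|^2+\|\dot V\|^2/\eta$. Since $\eta\dot U=\ddot V+\eps\dot V$, we obtain
\begin{equation}\label{law}
\dot\Lambda=\Omega^2\|\dot V\|^2-\|\ddot V\|^2 .
\end{equation}

If $\Omega^2\le0$, then $\ddot V$ is square integrable and uniformly continuous, so it tends to zero. Taylor's formula gives $\limsup\|\dot V\|\le2\sup\|V\|/s$ for every $s>0$. Thus $\dot V$ and $\dot U$ tend to zero, and precompactness gives (a).

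Integrating Eq.~(\ref{law}) gives the first claim in (b). Over a period $P$, it gives $\int\|\ddot V\|^2=\Omega^2\int\|\dot V\|^2$. Wirtinger's inequality for $\dot V$ then shows that $2\pi/P\le\Omega$.

In (c), the state satisfies $(1+m)U=Jr(U)$, so $U\in D$, and some $Y=X_jU$ is nonzero. Differentiating $\nabla E(U)=-mU$ along the group gives $D^2E(U)Y=-mY$. On the span of $(Y,0)$ and $(0,Y)$, the linearization is $\left(\begin{smallmatrix}m&-1\\ \eta&-\eps\end{smallmatrix}\right)$. Its eigenvalues are $0$ and $m-\eps>0$.
\end{proof}

\subsection{Travelling wave state of the A-CANN}

A \emph{travelling wave} of Eq.~(\ref{acann}) is a nonconstant solution that depends only on $x+vt$, where $v>0$, and whose profiles are square integrable. Reflection gives the waves moving the other way. Define
\[
k_c=\frac{\rho J_0^2}{8\sqrt{2\pi}\,a},\qquad
\kappa_0(\ell)^2=\frac{\int_\R\xi^4e^{-3\xi^2/2}(1+\ell^2\xi^2)^{-1}d\xi}{\int_\R\xi^2e^{-3\xi^2/2}(1+\ell^2\xi^2)^{-1}d\xi}.
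\]
The constant $k_c$ is the critical inhibition without adaptation \cite{fww}. The function $\kappa_0^2$ decreases from $1$ to $1/3$ as $\ell$ goes from $0$ to $\infty$.

\begin{theorem}\label{t:wave}
Consider the A-CANN of Eq.~(\ref{acann}).
\begin{enumerate}
\item[(a)] If $m\le\eps$, there is no travelling wave on the line or on the ring.
\item[(b)] If $m>\eps$, $a^2\le2\log2$ and $k\le\rho J_0^2/[8\pi(1+m)^2]$, there is a travelling wave on the ring.
\item[(c)] Fix $a,\rho,J_0$ and $k<k_c$. There is $\eta_0>0$ such that a travelling wave exists on the line whenever $m>\eps$ and $m\eps\le\eta_0$. As $m\eps\to0$, uniformly in $m/\eps>1$, its $U$-profile tends in $L^2$ to a Gaussian bump and its speed satisfies
\begin{equation}\label{speed}
v=\frac{a\Omega}{\kappa_0\big(v/(a\eps)\big)}\,(1+o(1)).
\end{equation}
\end{enumerate}
\end{theorem}

In this limit, Eq.~(\ref{speed}) gives $v\sim a\Omega$ as $m/\eps\downarrow1$ and $v\sim\sqrt3\,a\Omega$ as $m/\eps\to\infty$. The two-mode formula of \cite{mi,lcw} gives $\sqrt2\,a\Omega$ and $2a\Omega$ instead. Fung and Amari \cite{fa} had observed that low-order expansions are insufficient for moving bumps. For $m$ of order $\eps$, the leading term of Eq.~(\ref{speed}) can also be obtained formally by the method of \cite{pe}.

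\subsubsection{An exact identity for the speed}

The denominator in Eq.~(\ref{acann}) is constant along a wave, so it can be absorbed into the amplitude. Write the $U$-profile as $A_uu$. Eliminating $V$ gives
\begin{equation}\label{profile}
Z(\xi)\hat u=\hat G\,\widehat{f(u)},\qquad
Z(\xi)=1+iv\xi+\frac{m}{1+i\ell\xi},\qquad \ell=\frac v\eps .
\end{equation}
Conversely, a nonconstant solution of Eq.~(\ref{profile}) gives a wave if $\rho J_0A_u=1+k\rho A_u^2\int f(u)$ has a positive root. This happens exactly when
\begin{equation}\label{amp}
4k\int f(u)\,dx\le\rho J_0^2 .
\end{equation}

Since $\operatorname{Re}Z\ge1$ and $f(u)\in L^1$, every solution belongs to all Sobolev spaces. In particular $\int f(u)u'\,dx=0$. By Parseval's identity this reads
\begin{equation}\label{sum}
\int w(\xi)\Big(v-\frac{m\ell}{1+\ell^2\xi^2}\Big)d\xi=0,\qquad
w=\frac{\xi^2|\hat u|^2}{\hat G}.
\end{equation}
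On the ring, integrals in $\xi$ are sums. They converge because $w\le C\xi^2\hat G$, and $w$ is not identically zero because $u$ is nonconstant. Define
\[
\kappa^2=\frac{\int\xi^2w\,(1+\ell^2\xi^2)^{-1}d\xi}{\int w\,(1+\ell^2\xi^2)^{-1}d\xi}>0 .
\]
Then Eq.~(\ref{sum}) becomes
\begin{equation}\label{exact}
m=\eps(1+\ell^2\kappa^2),\qquad\text{or equivalently}\qquad v^2\kappa^2=\Omega^2 .
\end{equation}
This forces $m>\eps$ and proves Theorem~\ref{t:wave}(a). Part (c) is proved in Appendix A.

\subsubsection{Existence for every adaptation strength above the threshold}

We use the following form of the global bifurcation theorem for circle actions \cite{gm,kw}.

\medskip\noindent\textbf{Global bifurcation theorem.}
\emph{Let the circle act orthogonally on a real Hilbert space $Y$, with fixed subspace $Y_0$ and weight spaces $Y_n$, $n\ge1$. Let $\Phi:Y\times\R^2\to Y$ be equivariant, completely continuous and $C^1$, with $\Phi(0,\lambda)=0$. Suppose that $T(\lambda)=1-D_y\Phi(0,\lambda)$ is always invertible on $Y_0$, and is invertible on $Y$ except at isolated singular points. Let $d_n(\lambda)$ be the winding number of the complex determinant of $T|_{Y_n}$ around a singular point $\lambda$. If $d_n(\lambda_0)\ne0$, then $(0,\lambda_0)$ lies in the closure of the set of solutions of $y=\Phi(y,\lambda)$ with $y\neq0$. If its connected component in that closure is bounded, the sum of $d_n$ over the singular points in the component is zero.}
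\medskip

\begin{proof}[Proof of Theorem~\ref{t:wave}(b)]
In Eq.~(\ref{profile}), multiply $\hat G(\xi)$ by a parameter $\mu>0$ for all $\xi\ne0$. Eq.~(\ref{exact}) still holds. The constant solutions are $u=0$ and $u=1+m$. We apply the theorem in the Sobolev space $Y=H^1$ of the ring, with $y=u-(1+m)$ and $\lambda=(\log\mu,\log v)$.

\emph{Singular points.} The operator $T$ equals $-1$ on constants. On the $n$th Fourier mode it is multiplication by
\[
\frac{Z(n)-2(1+m)\mu\hat G(n)}{Z(n)} .
\]
We have $\operatorname{Im}Z(n)=vn(v^2n^2-\Omega^2)/(\eps^2+v^2n^2)$, and $Z(n)=1+\eps$ when this vanishes. Hence mode $n$ is singular at exactly one point,
\[
\mu_n=\frac{1+\eps}{2(1+m)\hat G(n)},\qquad v_n=\frac\Omega n .
\]
These points are distinct and isolated. At each one the numerator has a nonsingular Jacobian in $(\mu,v)$: its $\mu$-derivative is real and nonzero, and $\partial_v\operatorname{Im}Z(n)>0$. Thus $d_1=\pm1$ at $(\mu_1,v_1)$, and $d_1=0$ at every other singular point. The component $\mathcal K$ through $(\mu_1,v_1)$ is therefore unbounded.

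Our assumptions give $\hat G(1)\ge1/2$, so $\mu_1<1$. The solution $u=0$ is isolated, locally uniformly in the parameters, because $f$ is quadratic. Hence $\mathcal K$ consists of nonconstant solutions and singular points.

\emph{Bounds.} Consider a nonconstant solution with $\mu\le2$, and normalize Fourier coefficients so that $\hat u(0)$ is the mean. The zero mode gives $(1+m)\hat u(0)=\widehat{f(u)}(0)\ge0$. By Jensen's inequality the right side is at least $\hat u(0)^2$. Therefore
\begin{equation}\label{mass}
\widehat{f(u)}(0)\le(1+m)^2,\qquad |\hat u(\xi)|\le2(1+m)^2\hat G(\xi).
\end{equation}
So $u$ is bounded in $H^1$ and in $L^\infty$. Next,
\[
\|u'\|_{L^2}\le\mu\|f(u)'\|_{L^2}\le2\mu\|u\|_\infty\|u'\|_{L^2},
\]
which bounds $\mu$ from below. Finally,
\[
w(\xi)\le4\hat G(\xi)\,\big|\xi\widehat{f(u)}(\xi)\big|^2\le C\hat G(\xi)\|u'\|_{L^2}^2\le C\hat G(\xi)\sum_{\xi'}w(\xi').
\]
The factor $(1+\ell^2\xi^2)^{-1}$ decreases with $\xi^2$, so $1\le\kappa^2\le\sum\xi^2w/\sum w\le C$. By Eq.~(\ref{exact}), $\Omega/C\le v\le\Omega$.

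\emph{Conclusion.} These bounds show that $\mathcal K$ cannot stay in $\{\mu<2\}$. Being connected, it meets $\{\mu=1\}$. If no $\mu_n$ equals $1$, we have a nonconstant solution there.

Otherwise $\mu_n=1$ for exactly one $n$. Near that singular point the equation is smooth. Translate $u$ so that $\hat u(n)=s\ge0$, and solve for the other modes by the implicit function theorem. After division by $s$, the remaining complex equation has a nonsingular Jacobian in $(\mu,v)$ at $s=0$. The nearby nonconstant solutions are thus the translates of a single arc with $s>0$, and they form a connected set. Removing the singular point therefore leaves $\mathcal K$ connected, and we again obtain a nonconstant solution with $\mu=1$.

Eq.~(\ref{mass}) and the bound on $k$ imply Eq.~(\ref{amp}), so this solution gives a travelling wave.
\end{proof}

\subsubsection{Biological implications of the frequency $\Omega$}

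The same frequency appears in Eqs.~(\ref{law}) and (\ref{exact}). In physical units it is $[m/(\tau\tau_v)-1/\tau_v^2]^{1/2}$, which contains only single-neuron parameters. In the A-CANN, the speed of any wave is this frequency divided by an effective wave number. In a gradient network with static input, no choice of connections or gain produces a periodic solution with a higher fundamental frequency. This constrains gradient versions of the models in which adaptation generates theta sweeps \cite{chu}.

\section{Slow Adaptation Restores Continuous Symmetry}

We now add noise. For a time-dependent quantity $Y$, write
\[
\overline Y(t)=\eps\int_0^te^{-\eps(t-s)}Y(s)\,ds
\]
for its running average over one adaptation time. In particular, $\bar r$ is the running average of the rate $r(U+h)$.

\begin{theorem}\label{t:sym}
Consider a $\Gamma$-symmetric gradient network and fix $m_1,R>0$. There are $c,C>0$, depending only on $M,J,r,\Gamma,m_1,R$, with the following property. Let
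\[
0<m\le m_1,\qquad 0<\eps,\sigma\le c,\qquad \delta=\|h\|_\infty\le c,
\]
and take any initial state with $|U(0)|,|V(0)|\le R$. Put $\gamma_*=(\eps+\sigma^2)^{1/4}\log(1/\sigma)$.
\begin{enumerate}
\item[(a)] For every $t\ge0$,
\[
\E\|\overline U(t)^\perp\|_\infty^2+\E\|(J\bar r(t))^\perp\|_\infty^2
\le C\Big(\frac{\delta+\gamma_*}{m}+e^{-\eps t}\frac{|V(0)|^2}{m^2}\Big).
\]
\item[(b)] Suppose also that for some $\gamma_1>0$ and every $\Gamma$-invariant $u\in H$, the operator $JDr(u)$ on $H$ has an eigenvalue at least $1+\gamma_1$. Then, in any time interval of length $1/\eps$, the expected fraction of time with $\|U^\perp\|\le c$ is at most $C\gamma_*^2$. Here $c,C$ also depend on $\gamma_1$.
\end{enumerate}
\end{theorem}

For example, $\gamma_*\to0$ if $\eps\to0$ and $\sigma=\exp(-\eps^{-1/5})$. Part (a) then says that, for fixed $m$ and $\delta\ll m$, the average activity is nearly symmetric. Part (b) gives a condition under which the instantaneous activity remains patterned. It holds when the action is transitive, $J$ annihilates constants and has an eigenvalue above $1$, and $r(u)=\tanh u$.

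The idea of the proof is as follows. Moving a pattern by the symmetry costs no recurrent energy. A stable pattern therefore cannot lower its overlap with $V$ by a small movement. We show that this condition makes $\ip V{\Cas V}$ decrease. We then show that even very weak noise keeps the network nearly stable most of the time.

\subsection{Second variation along the symmetry}

Write
\[
g=\nabla E(U)+V,\qquad B(U)=-D^2E(U)=JDr(U+h)-1 .
\]
Then $dU=-g\,dt+\sigma J\,dW$. The operator $B(U)$ is self-adjoint on $H$, and $B(U)+1$ is compact. Let $\gamma(U)$ be the positive part of the top of its spectrum. If $\gamma(U)>0$, it is an eigenvalue. Fix $K\ge1$ that bounds $\gamma$, the Lipschitz constant of $B$, and the norm of $Dr:H\to L^2$.

\begin{lemma}\label{l:var}
For all $U\in D$ and $V\in H$,
\[
\ip V{\Cas U}\le C\big(\gamma(U)+\|g\|+\delta\big)\big(1+|U|^2\big).
\]
\end{lemma}

\begin{proof}
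Differentiate $E(e^{sX_j}U)+\ip V{e^{sX_j}U}$ twice at $s=0$. The chain rule gives
\[
-\ip{X_jU}{B(U)X_jU}+\ip g{X_j^2U}.
\]
On the other hand, $\frac12\|u\|^2-\Psi(u)$ is constant along the orbit. Its difference from $E(u)$ is $\Psi(u+h)-\Psi(u)$, whose first two derivatives on $H$ are bounded by $C\delta$. So the same second derivative equals $\ip V{X_j^2U}+O(\delta(1+|U|^2))$. Summing over $j$ yields
\[
\ip V{\Cas U}=\sum_j\ip{X_jU}{B(U)X_jU}+\ip g{\Cas U}+O\big(\delta(1+|U|^2)\big).
\]
Now use $B(U)\le\gamma(U)$ and Eq.~(\ref{gap}).
\end{proof}

\subsection{The network is nearly stable most of the time}

Put $\beta=\eps+\sigma^2$. For a process $Y$, let $\av Y=\eps\int_t^{t+1/\eps}\E Y(s)\,ds$. All bounds on $\av Y$ below are uniform in $t\ge0$.

\begin{lemma}\label{l:mom}
We have $\sup_t\E(|U|^4+|V|^4)\le C$ and $\av\|g\|^2\le C\beta$.
\end{lemma}

\begin{proof}
We may assume $\eps\le1/4$ and $\eta\le1/8$. Then $\alpha(1-\eps-\alpha)=\eta$ has a root $\alpha\in(0,2\eta]$. With $q=V+\alpha U$ and $dF=Jr\,dt+\sigma J\,dW$, Eq.~(\ref{net}) becomes
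\[
dq=-(\eps+\alpha)q\,dt+\alpha\,dF,\qquad dU=-(1-\alpha)U\,dt-q\,dt+dF .
\]
The term $Jr$ is bounded in $D$, and it contributes at most $C\alpha/(\eps+\alpha)\le C$ to $|q|$. The noise contributes a Gaussian element of $D$ with second moment at most $C\alpha^2\sigma^2/(\eps+\alpha)\le C$. Thus $\E|q|^4\le C$. Since $1-\alpha\ge3/4$, the second equation gives the same bound for $U$, and hence for $V$.

It\^o's formula \cite{dz} shows that the drift of $E(U)+\ip VU$ is
\[
-\|g\|^2+\eps\ip{mU-V}U+O(\sigma^2).
\]
The functional grows at most quadratically. Taking expectations gives $\E\int_t^{t+T}\|g\|^2\le C(1+\beta T)$. Choose $T=1/\eps$.
\end{proof}

The next lemma says that noise quickly displaces an unstable state. It is proved in Appendix B.

\begin{lemma}\label{l:esc}
Let $0<\gamma_0\le K$ and $L=2\log(1/\sigma)/\gamma_0$. Suppose that $\eta L^2\le1/6$ and that $\sigma$ is small in terms of $K$. On the event $\gamma(U(s))\ge\gamma_0$, the conditional probability, given the past, that
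\[
\sup_{0\le s'\le L}\|U(s+s')-U(s)\|>\frac1{6KL}
\]
is at least $1/4$.
\end{lemma}

Such displacements cannot be frequent, because the drift $g$ is small on average.

\begin{lemma}\label{l:gam}
We have $\av\gamma(U)^2\le C\gamma_*^2$.
\end{lemma}

\begin{proof}
Let $\gamma_*\le\gamma_0\le K$, and take $L$ as in Lemma~\ref{l:esc}. For small $\sigma$ and $\eps$ we have $1\le L\le2\beta^{-1/4}$ and $\eta L^2\le4m_1\sqrt\eps\le1/6$. The Cauchy--Schwarz and Doob inequalities give
\[
\E\sup_{s'\le L}\|U(s+s')-U(s)\|^2\le2L\int_s^{s+L}\E\|g\|^2+C\sigma^2L .
\]
By Lemma~\ref{l:mom}, the average of the right side over an $s$-interval of length $1/\eps$ is at most $CL^2\beta$. Lemma~\ref{l:esc} and Markov's inequality now give
\[
\av\mathbf 1\{\gamma(U)\ge\gamma_0\}\le CL^4\beta\le C(\gamma_*/\gamma_0)^4 .
\]
For $\gamma_0>K$ the left side is zero, and for $\gamma_0<\gamma_*$ it is at most $1$. Integrate against $2\gamma_0\,d\gamma_0$.
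\end{proof}

\subsection{Proof of Theorem~\ref{t:sym}}

Let $Q=\ip V{\Cas V}$. The adaptation equation gives
\[
\dot Q=-2\eps Q+2\eps m\ip V{\Cas U}.
\]
By Lemmas~\ref{l:var}, \ref{l:mom} and \ref{l:gam} and the Cauchy--Schwarz inequality,
\[
\av\max\big(\ip V{\Cas U},0\big)\le C(\gamma_*+\sqrt\beta+\delta)\le C(\gamma_*+\delta).
\]
Integrate the equation for $Q$, cover $[0,t]$ by intervals of length $1/\eps$, and sum the resulting geometric series. With Eq.~(\ref{gap}), this gives
\begin{equation}\label{flat}
\E\|V(t)^\perp\|^2\le C\,\E Q(t)\le Ce^{-2\eps t}|V(0)|^2+Cm(\gamma_*+\delta).
\end{equation}
Since $m\overline U(t)=V(t)-e^{-\eps t}V(0)$ and $\|\cdot\|_\infty\le C\|\cdot\|$, the bound on $\overline U$ follows.

Next, $J\bar r=\overline U+\overline V-\bar g$. Jensen's inequality, Eq.~(\ref{flat}) and Lemma~\ref{l:mom} give
\[
\E\|\overline V(t)^\perp\|^2\le Ce^{-\eps t}|V(0)|^2+Cm(\gamma_*+\delta),\qquad \E\|\bar g(t)\|^2\le C\beta .
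\]
As $m\le m_1$ and $\beta\le\gamma_*$, this proves (a).

For (b), compare $JDr(U+h)$ with $JDr(U-U^\perp)$. This gives $\gamma(U)\ge\gamma_1-C(\|U^\perp\|+\delta)$. If $c$ is small enough, $\|U^\perp\|\le c$ therefore implies $\gamma(U)\ge\gamma_1/2$. Lemma~\ref{l:gam} and Markov's inequality finish the proof. \qed

\subsubsection{Biological implications of symmetry restoration}

When the symmetry is transitive, Theorem~\ref{t:sym} says that every neuron receives nearly the same recurrent input over one adaptation time. No stored location is favoured. To see what this means for a bump, suppose that on a torus $U(s)$ stays close to translates $P(\cdot-z(s))$ of one profile. Up to that approximation error, the $n$th Fourier coefficient of $\overline U$ is $\hat P(n)$ times the running average of $e^{-in\cdot z}$. That average must then be small for each fixed $n\ne0$ with $\hat P(n)\ne0$, so the position is evenly distributed at the resolution of the bump.

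The noise only triggers the motion. Diffusion alone would need a time of order $\sigma^{-2}$ to move a bump across the feature space, and far longer if heterogeneity pins it. With adaptation, a bounded number of adaptation times suffices for fixed $m$ and accuracy, even when $\sigma^{-2}$ exceeds every power of $\tau_v/\tau$.

\section{Conclusion and Discussion}

The boundary $m=\tau/\tau_v$ is exact in two senses. Below it, the A-CANN has no travelling wave of any shape or speed, and a noiseless gradient network has no sustained dynamics. Above it, a ring A-CANN with short connections and weak inhibition has a travelling wave for all values of the time constants and of the adaptation strength.

The search property proposed in \cite{lcw} has a broader cause than the travelling wave. In a gradient network it follows from continuous symmetry, slow feedback and a trace of noise. For this reason Theorem~\ref{t:sym} needs no information about the number, shape or motion of the bumps. Some noise is necessary for a statement about every initial state, because without it a stationary bump remains stationary.

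The results have limits. Theorem~\ref{t:wave} does not assert that the waves are stable, and part (b) does not assert that the wave has a single peak. Theorems~\ref{t:energy} and~\ref{t:sym} need gradient firing rates, so they do not cover the normalization in Eq.~(\ref{acann}). We also do not claim that the exponent $1/4$ in $\gamma_*$ is optimal. It remains open whether symmetry is restored in general as soon as $m$ exceeds $\tau/\tau_v$ by logarithmic factors.

\section*{Appendix A: solitary waves on the line}

We prove Theorem~\ref{t:wave}(c). Rescale space so that $a=1$. We regard $m$ and $\ell>0$ in Eq.~(\ref{profile}) as given, solve for $(u,v)$, and define $\eps=v/\ell$ afterwards.

\emph{The unperturbed problem.} The function $u_0=\sqrt2e^{-x^2/4}$ solves $u_0=G*u_0^2$. With $\mathcal F$ the Fourier transform, define a map on $L^2(\R)\times\R$ by
\[
\mathcal S(u,v)=\Big(u-\mathcal F^{-1}\big[\hat G\,\widehat{f(u)}/Z\big],\ \int uu_0'\,dx\Big).
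\]
It is $C^1$, because $f:L^2\to L^1$ is $C^1$ and $|Z|\ge1$. Let $\mathcal S_0$ be this map for $m=0$. It vanishes at $(u_0,0)$, where its derivative is
\[
(\phi,s)\mapsto\Big(\phi-2G*(u_0\phi)+su_0',\ \int\phi u_0'\,dx\Big).
\]
The compact operator $\phi\mapsto2G*(u_0\phi)$ has the same nonzero eigenvalues, with algebraic multiplicity, as the symmetric kernel $2u_0(x)^{1/2}G(x-x')u_0(x')^{1/2}$. By Mehler's formula these are $2^{1-n}$, $n\ge0$, and they are simple (compare \cite{fww}). The eigenfunction for the eigenvalue $1$ is $u_0'$. Hence the derivative above is invertible.

\emph{Perturbation.} Put $\nu=m/(1+\ell)$. Uniformly in $v$,
\[
\Big|\frac1Z-\frac1{1+iv\xi}\Big|\le\min\Big(2,\ \sqrt2\,\nu\max(1,|\xi|^{-1})\Big).
\]
The right side, multiplied by $(1+|\xi|)\hat G$, tends to zero in $L^2$ as $\nu\to0$. Therefore $\mathcal S\to\mathcal S_0$ in $C^1$ on bounded sets. By the contraction principle, there is $\nu_0>0$ such that for $\nu\le\nu_0$ the map $\mathcal S$ has a unique zero $(u,v)$ near $(u_0,0)$. This zero is continuous in $\ell$ and tends to $(u_0,0)$ as $\nu\to0$.

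Since $\int u_0^2=2\sqrt{2\pi}$ and $k<k_c$, Eq.~(\ref{amp}) holds when $\nu_0$ is small. We choose the larger root $A_u$, which converges as $\nu\to0$.

\emph{The speed.} Eq.~(\ref{sum}) holds for this solution and shows that $v>0$. Hence Eq.~(\ref{exact}) holds with $\eps=v/\ell$. The function
\[
w/\xi^2=\hat G\,|\widehat{f(u)}|^2/|Z|^2
\]
is bounded by $C\hat G$. As $\nu\to0$, it tends for $\xi\ne0$ to a positive multiple of $e^{-3\xi^2/2}$. For every $\ell$,
\[
\min(1,\xi^2)\le\frac{(1+\ell^2)\xi^2}{1+\ell^2\xi^2}\le\max(1,\xi^2).
\]
Multiply the numerator and denominator of $\kappa^2$ by $1+\ell^2$. Dominated convergence then gives $\kappa^2-\kappa_0(\ell)^2\to0$, uniformly in $\ell$. After decreasing $\nu_0$, we have $1/4\le\kappa^2\le2$, and so
\begin{equation}\label{nu}
\eps=\frac m{1+\ell^2\kappa^2},\qquad m\eps\ge\frac{\nu^2}2 .
\end{equation}

Fix $m$ and let $\ell$ range over the positive values with $\nu\le\nu_0$. Then $\eps$ is continuous in $\ell$ and tends to $0$ as $\ell\to\infty$. If $m\le\nu_0$, it tends to $m$ as $\ell\to0$. If $m>\nu_0$, it is at least $\nu_0^2/(2m)$ at the smallest admissible $\ell$. In both cases, every $\eps<m$ with $m\eps\le\eta_0:=\nu_0^2/2$ is attained. By Eq.~(\ref{nu}), $\nu\to0$ as $m\eps\to0$. This gives the convergence of the profile, and Eq.~(\ref{exact}) gives Eq.~(\ref{speed}). \qed

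\section*{Appendix B: escape from unstable states}

We prove Lemma~\ref{l:esc}. Condition on the past and take the present time to be $0$. Write $B=B(U(0))$, $\gamma=\gamma(U(0))\ge\gamma_0$ and $d=1/(6KL)$. For small $\sigma$ we have $L\ge1$ and $d\le1$.

Choose a unit vector $y\in H$ with $By=\gamma y$. Then $y=J\phi$, where
\[
\phi=\frac{Dr(U(0)+h)y}{1+\gamma},\qquad \|\phi\|_{L^2}\le K .
\]
Let $(\tilde U,\tilde V)$ start from the same state and be driven by $W(s)+\min(s,1)\phi/K$. This shift has Cameron--Martin norm at most $1$. The laws of $U$ and $\tilde U$ therefore differ in total variation by at most the distance between $\mathcal N(0,1)$ and $\mathcal N(1,1)$, which is less than $1/2$.

Suppose that both $U$ and $\tilde U$ stay within distance $d$ of $U(0)$ up to time $L$. Their difference $\zeta=\tilde U-U$ satisfies
\[
\dot\zeta=B\zeta+\frac\sigma K\,y\,\mathbf 1_{\{s\le1\}}+\mathcal R,\qquad
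\|\mathcal R(s)\|\le Kd\,\|\zeta(s)\|+\eta\int_0^s\|\zeta\| .
\]
The two error terms come from the variation of the Hessian and from $\tilde V-V$. Let $N=\sup_{s\le L}e^{-\gamma s}\|\zeta(s)\|$. Since $Kd+\eta L\le1/(3L)$, we have $\|\mathcal R(s)\|\le Ne^{\gamma s}/(3L)$. Since $\|e^{sB}\|=e^{\gamma s}$, Duhamel's formula gives
\[
\|e^{-\gamma s}\zeta(s)-b(s)y\|\le\frac N3,\qquad
b(s)=\frac\sigma K\int_0^{\min(s,1)}e^{-\gamma s'}ds' .
\]
Hence $N\le3b(1)/2$. Using $e^{\gamma L}\ge\sigma^{-2}$, we obtain
\[
\|\zeta(L)\|\ge\tfrac12b(1)e^{\gamma L}\ge\frac{e^{-K}}{2K\sigma}>2d
\]
for small $\sigma$. This is a contradiction.

The events that $U$ stays and that $\tilde U$ stays are thus disjoint. If the first has probability $p$, the second has probability at least $p-1/2$. Therefore $p\le3/4$. \qed

\end{document}
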